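\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Dp}{\bar\Delta}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\ared}{\operatorname{ared}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}

\title{Sharp Complexity of a Multi-Objective Trust-Region Method\\ with a Dominance Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

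\begin{document}
\maketitle

\begin{abstract}
A common way to handle constraints in multi-objective optimization is to treat their
violation as one more objective and to accept non-dominated points. We determine the
worst-case cost of this rule in the derivative-free trust-region filter method of Berkemeier
and Peitz. With $K\ge2$ objectives and switching exponent $\psi\ge1$, reaching one
$\eps$-KKT point takes $\Theta(\eps^{-2(K+\psi-1)})$ iterations. The upper bound assumes bounded
smooth data, fully linear models, the usual conditions on the steps, a uniform constraint
qualification, and a restoration procedure that resets the radius and raises the largest
objective by at most a multiple of the violation. The lower bound holds for Taylor models
and all values of the other parameters. It is attained by a single problem in two variables,
with unbounded iterates, and by a family of high-dimensional problems with iterates in the
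unit ball. For a filter based on an ordering cone, the dimension of the dual cone takes the
place of $K$, provided it is at least two. Slanting the filter does not change these
exponents. In contrast, for $\psi=1$ the original scalarized filter needs
$O(\eps^{-2}\log(1/\eps))$ iterations, and a decreasing cap on the violation gives
$O(\eps^{-2})$ for all of these filters.
\end{abstract}

\section{Introduction}

Design and control tasks often involve several competing criteria, together with constraints
that can only be evaluated by a simulation. They lead to the multi-objective problem
\begin{equation}
 \min_{x\in\R^n} f(x)=[f_1(x),\dots,f_K(x)]^{\mathsf T}
 \quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0. \tag{MOP}\label{mop}
\end{equation}
We write $\theta(x)=\max\{0,\max_i|h_i(x)|,\max_i g_i(x)\}$ for the constraint violation and
$\Phi(x)=\max_\ell f_\ell(x)$ for the largest objective.

Filter methods \cite{FL,FGLTW} avoid penalty parameters by keeping a list of earlier points.
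A trial point has to improve on each of them, either in violation or in objective value.
Berkemeier and Peitz \cite{BP} developed such a method for \eqref{mop}, with all functions
replaced by fully linear surrogates. They showed that a subsequence of the iterates
approaches a quasi-stationary point, which is a KKT point under a constraint qualification.
They give no rate, and they end by asking whether the theory can be strengthened, perhaps
with a slanted filter.

For $K\ge2$ one has to decide what an improvement in objective value is. The \emph{max
filter} of \cite{BP} compares values of $\Phi$. That article also suggests storing the whole
vector $f$, which can be done in two ways. In the \emph{strict filter}, the literal reading
of the suggestion, all objectives must improve. In the \emph{dominance filter}, one improved
objective is enough. This is how the multidimensional filter of Gould, Leyffer and Toint
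\cite{GLT} treats its components. It makes $\theta$ an additional objective, as in the direct
search method \cite{SC}. The usual compactness argument for asymptotic feasibility works for
all three filters and gives no reason to prefer one of them.

Existing complexity results do not decide the matter either. Order $\eps^{-2}$ is known for
unconstrained multi-objective gradient descent \cite{FVV} and, under constraint
qualifications, for single-objective methods analyzed through penalty functions
\cite{FKLS,COR}. It is optimal for first-order methods \cite{CDHS}. For trust funnel methods,
see \cite{CRS}. The closest result is due to Cust\'odio, Diouane, Garmanjani and Riccietti
\cite{CDGR}. For unconstrained direct multisearch they obtain an upper bound containing the
factor $\eps^{-2K}$ by a hypervolume argument, and order $\eps^{-2}$ for a min-max variant. We
are not aware of earlier complexity bounds for multi-objective filter methods, or of a
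matching lower bound for a dominance test whose exponent grows with $K$.

In this article we show that the choice of filter determines the exponent. Let $\psi\ge1$ be
the exponent in the switching condition \eqref{switch}. Under Assumptions
\ref{A1}--\ref{A6}, the worst-case number of iterations needed to reach an $\eps$-KKT point is
as follows, for flat and slanted filters alike.
\begin{center}
\begin{tabular}{lll}
\toprule
Filter & Iterations & Condition\\
\midrule
dominance & $\Theta(\eps^{-2(K+\psi-1)})$ & $K\ge2$\\
cone filter of rank $r$ & $\Theta(\eps^{-2(r+\psi-1)})$ & $r\ge2$\\
max or strict & $O(\eps^{-2}\log(1/\eps))$ & $\psi=1$\\
max or strict & $O(\eps^{-2}\log^2(1/\eps))$ & radius growth rule \eqref{grow} with $\gamma_2>1$\\
any of these, with a cap & $O(\eps^{-2})$ & $\psi=1$\\
\bottomrule
\end{tabular}
\end{center}
For the value $\psi=2$ used in the experiments of \cite{BP}, the dominance filter has exponent
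$2K+2$. The constants in the last three rows do not depend on $K$. Our assumptions follow
\cite{BP}, with two additions: a quantitative condition on restoration and, for the strict
filter and general cone filters, decrease of every objective model. The lower bounds use
Taylor models and never invoke restoration.

Sections~\ref{sec:concepts} and \ref{sec:alg} describe the filters and the algorithm. The
upper bounds are proven in Section~\ref{sec:upper} and transferred to KKT points in
Section~\ref{sec:kkt}. Section~\ref{sec:lower} contains the matching examples, and
Section~\ref{sec:end} lists open questions.

\subsection{Optimality Conditions}

Norms without a subscript are Euclidean. Let $\Sigma=\{w\in\R^K:w\ge0,\ \sum_\ell w_\ell=1\}$, and
let $F,H,G$ be the Jacobians of $f,h,g$. We measure optimality by
\[
 \res(x)=\inf_{w\in\Sigma,\ y,\ z\ge0}\
 \norm{F(x)^{\mathsf T}w+H(x)^{\mathsf T}y+G(x)^{\mathsf T}z}+\sum_i z_i|g_i(x)|
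\]
and call $x$ an \emph{$\eps$-KKT point} if $\theta(x)\le\eps$ and $\res(x)\le\eps$.

\section{Trust-Region Concepts and Filters}\label{sec:concepts}

Iteration $k$ starts from a point $x_k$ with violation $\theta_k=\theta(x_k)$ and a preliminary
radius $\Dp_k\le\Dmax$. The step is taken with a possibly smaller radius $\Delta_k$. A single
constant $L\ge1$ is used in all assumptions.

\subsection{Fully Linear Models}

\begin{assumption}\label{A1}
On each ball $B(x_k;\Dp_k)$, every component $\varphi$ of $f,h,g$ is differentiable,
$|\varphi|\le L$, $\norm{\nabla\varphi}\le L$, and $\nabla\varphi$ is $L$-Lipschitz.
\end{assumption}

This holds if the data are $C^2$ and the iterates are bounded, but boundedness of the
iterates is not required.

\begin{assumption}\label{A2}
A model $\hat\varphi$ of $\varphi$ that is built at $x_k$ for a radius $\delta$ has an
$L$-Lipschitz gradient and satisfies $\hat\varphi(x_k)=\varphi(x_k)$ and
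$\norm{\nabla\hat\varphi(x_k)-\nabla\varphi(x_k)}\le L\delta$.
\end{assumption}

These are the interpolating fully linear models of \cite{CSV,BP}. For $\delta\le\Delta\le\Dp_k$ and
$\norm s\le\Delta$, Taylor's theorem gives
\begin{equation}\label{taylor}
 |\varphi(x_k+s)-\varphi(x_k)-\nabla\hat\varphi(x_k)^{\mathsf T}s|\le2L\Delta^2,\qquad
 |\varphi(x_k+s)-\hat\varphi(x_k+s)|\le2L\Delta^2 .
\end{equation}
We put $\hat\Phi=\max_\ell\hat f_\ell$.

\subsection{Composite Steps}

With the model Jacobians $\hat H,\hat G$ at $x_k$, the linearized constraints define
\[
 \cL_k=\{s:\ h(x_k)+\hat Hs=0,\ g(x_k)+\hat Gs\le0\}.
\]
If $\cL_k\ne\emptyset$, its shortest element $n_k$ is the \emph{normal step}. It is
\emph{compatible} with a radius $\delta$ if
\[
 \norm{n_k}\le c_\Delta\,\delta\min\{1,c_\mu\delta^\mu\}.
\]

\begin{assumption}\label{A3}
If $\theta_k\le1/L$, then for all models built at $x_k$ the normal step exists and
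$\norm{n_k}\le L\theta_k$.
\end{assumption}

The tangential direction $d_k$ is a minimizer in
\begin{equation}\label{tang}
 \hat\omega=-\min\Bigl\{\max_\ell\nabla\hat f_\ell(x_k+n_k)^{\mathsf T}d:\ n_k+d\in\cL_k,\ \norm d\le1\Bigr\},
\end{equation}
and $\chi=\min\{1,\hat\omega\}$ is the \emph{model criticality}. We write $\chi_k$ for its value for
the models that are used to take the step. The trial point is $x_k^+=x_k+n_k+\sigma_kd_k$.

\subsection{Filter Mechanisms}

A filter is specified by a function $\gain(u,v)$ that measures how much the objective vector
$v$ improves on $u$:
\[
\begin{array}{ll@{\qquad}ll}
\text{max filter:}&\max_\ell u_\ell-\max_\ell v_\ell,&
\text{strict filter:}&\min_\ell(u_\ell-v_\ell),\\[2pt]
\text{dominance filter:}&\max_\ell(u_\ell-v_\ell),&
\text{cone filter:}&\max_{w\in\cW}w^{\mathsf T}(u-v).
\end{array}
\]
Here $\cW\subseteq\Sigma$ is nonempty and compact, and $r=\dim\operatorname{span}\cW$ is the
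\emph{rank} of the cone filter. The set $\cW$ generates the dual of an ordering cone
containing $\R^K_{\ge0}$. The dominance filter is the cone filter whose weights are the unit
vectors, so it has rank $K$. Each of the four gains lies between the strict gain and the
dominance gain.

\begin{definition}
Let $\gamma\in(0,1)$. A point $x$ \emph{passes} $x_j$ if
\begin{equation}\label{pass}
 \theta(x)\le(1-\gamma)\theta_j\quad\text{or}\quad\gain(f(x_j),f(x))\ge\gamma\theta_j .
\end{equation}
This is the \emph{flat} test. In the \emph{slanted} test \cite{CF}, the last term is
$\gamma\theta(x)$. The filter is a list of iterates, called \emph{entries}, and $x$ is
\emph{acceptable} if it passes all of them. If the filter has a \emph{cap} $\bar\theta>0$, with
$\bar\theta\ge\theta_0$, acceptability also requires $\theta(x)\le\bar\theta/(i+1)^2$, where $i$ is the
current number of entries.
\end{definition}

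All results hold for both tests. There is no cap unless one is mentioned. The cap is a
simple form of a funnel \cite{GT,KLV}.

\subsection{Sufficient Decrease}

\begin{assumption}\label{A4}
The step $n_k+\sigma_kd_k$ lies in $\cL_k$, has norm at most $\Delta_k$, and satisfies
\begin{equation}\label{sd}
 \hat\Phi(x_k+n_k)-\hat\Phi(x_k^+)\ge c_{\rm sd}\,\chi_k\min\{\chi_k,\Delta_k\}
\end{equation}
for a constant $c_{\rm sd}>0$. If the filter is neither the max filter nor the dominance
filter, then \eqref{sd} also holds with each $\hat f_\ell$ in place of $\hat\Phi$.
\end{assumption}

The componentwise version can always be met. The step size
$\sigma_k=\min\{\chi_k/L,(1-c_\Delta)\Delta_k\}$ lowers every $\hat f_\ell$ by at least $\sigma_k\chi_k/2$.

\section{Discussion of the Algorithm}\label{sec:alg}

We restate the method of \cite{BP} for a general filter. Its parameters are the following.
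\begin{center}
\begin{tabular}{ll}
\toprule
Parameters & Role\\
\midrule
$0<\Dp_0\le\Dmax$, \ $0<\gamma_0\le\gamma_1<1\le\gamma_2$ & radius control\\
$0<\nu_1\le\nu_0<1$ & ratio test\\
$\gamma,\kappa\in(0,1)$, \ $\psi\ge1$ & filter margin and switching condition\\
$c_\Delta,\mu\in(0,1)$, \ $c_\mu>0$ & compatibility\\
$\eps_\chi,\alpha\in(0,1)$, \ $\eps_\theta>0$, \ $0<B<M$ & Criticality Routine\\
\bottomrule
\end{tabular}
\end{center}

\subsection*{Algorithm}
Start at $x_0$ with an empty filter. Iteration $k$ consists of these steps.
\begin{enumerate}
\item \textbf{Compatibility and restoration.} Build models at $x_k$ for the radius $\Dp_k$. If
no normal step is compatible with $\Dp_k$, add $x_k$ to the filter, obtain an acceptable point
$x_{k+1}$ and a radius $\Dp_{k+1}$ from a restoration procedure, and end the iteration.
\item \textbf{Criticality test.} Set $\delta=\Dp_k$ and compute $\chi$. If $\theta_k<\eps_\theta$ and
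$\chi<\eps_\chi$, run the Criticality Routine. Then set $\chi_k=\chi$ and
$\Delta_k=\min\{\max\{\delta,B\chi_k\},\Dp_k\}$.
\item \textbf{Trial point.} Compute $x_k^+$ and
\[
 \pred_k=\hat\Phi(x_k)-\hat\Phi(x_k^+),\qquad \ared_k=\Phi(x_k)-\Phi(x_k^+),\qquad
 \rho_k=\ared_k/\pred_k,
\]
with $\rho_k=0$ if $\pred_k=0$. The \emph{switching condition} is
\begin{equation}\label{switch}
 \pred_k\ge\kappa\theta_k^\psi .
\end{equation}
\item \textbf{Acceptance test.} The iteration is a \emph{rejection} if $x_k^+$ is not
acceptable, if it does not pass $x_k$, or if \eqref{switch} holds and $\rho_k<\nu_1$. In that
case set $x_{k+1}=x_k$, choose $\Dp_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$, and end the iteration.
\item \textbf{Updates.} Set $x_{k+1}=x_k^+$. If \eqref{switch} holds, this is an
\emph{$f$-iteration}. Otherwise it is a \emph{$\theta$-iteration}, and $x_k$ is added to the
filter. Choose $\Dp_{k+1}$ in $[\gamma_0\Delta_k,\gamma_1\Delta_k]$ if $\rho_k<\nu_0$, and in
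$[\Delta_k,\min\{\gamma_2\Delta_k,\Dmax\}]$ otherwise.
\end{enumerate}

Some statements refer to the usual choice in Step~5,
\begin{equation}\label{grow}
 \Dp_{k+1}=\min\{\gamma_2\Delta_k,\Dmax\}\quad\text{if }\rho_k\ge\nu_0 .
\end{equation}
We keep all entries, since deleting redundant ones does not affect the iterates. By
induction, every iterate passes all entries made in earlier iterations. In particular,
\emph{each entry passes all earlier entries}. The framework in \cite{BP} is somewhat wider:
it also admits iteration-dependent norms, $\eps_\theta=0$, and some values $\psi<1$.

\subsection{Criticality Routine}

While $\delta>M\chi$, do the following.
\begin{enumerate}
\item Build models at $x_k$ for the radius $\alpha\delta$.
\item If they have no normal step compatible with $\alpha\delta$, discard them and leave the loop.
\item Otherwise adopt them, replace $\delta$ by $\alpha\delta$, and recompute $\chi$.
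\end{enumerate}
Throughout Step~2 of the algorithm, the current models are therefore built for $\delta$, and
their normal step is compatible with $\delta$. At the end, $\delta\le\Delta_k\le\Dp_k$.

\section{Complexity of Reaching Quasi-Stationary Points}\label{sec:upper}

\subsection{Comparison with Related Analyses}

The estimates in Lemma~\ref{L1} are modeled on \cite{FGLTW,BP}. Counting entries by the
volume they occupy also goes back to \cite{FGLTW}, and it is akin to the hypervolume argument
of \cite{CDGR}. In \cite{FGLTW}, however, the normal step is controlled through compatibility.
At criticality $\eps$, this ensures success only for radii of order $\eps^{1/\mu}$, and
$\mu=0.01$ in the experiments of \cite{BP}. We show instead that $\theta_k=O(\Delta_k^2)$ at all
nearly feasible iterates. It follows that every entry has violation at least of order
$\eps^2$, whatever the value of $\mu$. The iteration count is then reduced to a single quantity,
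the sum of the violations of the entries.

\subsection{Remaining Definitions and Requirements}

Let $\cR$ be the set of restoration iterations, and let $\cZ\supseteq\cR$ be the set of
iterations that add an entry. A restoration procedure that may return arbitrarily small radii
rules out any uniform bound, so some condition on it is needed.

\begin{assumption}\label{A5}
Restoration always succeeds. For $k\in\cR$ it returns $\Dp_{k+1}\in[1/L,\Dmax]$ and a point with
$\Phi(x_{k+1})\le\Phi(x_k)+L\theta_k$.
\end{assumption}

The last inequality holds, for instance, if $f$ is Lipschitz, the constraints satisfy a
linear error bound, and restoration returns a nearest feasible point. See also
Remark~\ref{R1}.

\begin{definition}
For $\eps\in(0,1/2]$, let $N(\eps)$ be the first iteration in which $\max\{\delta,\chi\}\le\eps$ holds at
some moment of Step~2, or $\infty$ if there is none. We call $x_{N(\eps)}$
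\emph{$\eps$-quasi-stationary}.
\end{definition}

The algorithm can check this condition. It is met whenever the Criticality Routine runs
forever, so every iteration $k<N(\eps)$ is completed.

In this section, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $L$, $c_{\rm sd}$, the
parameters, and the cap if there is one. In the bounds that contain $r$, the constant also
depends on $r$. Assumptions \ref{A1}--\ref{A5} are in force throughout.

\subsection{Complexity Analysis}

\begin{lemma}\label{L1}
There is a constant $C_1\ge1$, independent of $\eps$, such that for $k<N(\eps)$:
\begin{enumerate}[label=(\alph*)]
\item If $k\in\cR$, then $\Dp_k^{1+\mu}\le C_1\theta_k$.
\item If $k\notin\cR$, then $\Delta_k\ge\min\{\Dp_k,\eps/C_1\}$.
\item If $k\notin\cR$, then $\theta(x_k^+)$, $|f_\ell(x_k^+)-\hat f_\ell(x_k^+)|$ and $|\ared_k-\pred_k|$
are at most $C_1\Delta_k^2$.
\item If $k\notin\cR$, then $\pred_k\ge\Delta_k\max\{\Delta_k,\eps\}/C_1-C_1\theta_k$. If \eqref{sd} holds
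componentwise, the same bound holds for each $\hat f_\ell(x_k)-\hat f_\ell(x_k^+)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that some models at $x_k$ have no normal step compatible with a radius
$\delta'\le\Dmax$. By Assumption~\ref{A3}, either $\theta_k>1/L$ or
$L\theta_k>c_\Delta\delta'\min\{1,c_\mu\delta'^\mu\}$. In both cases
\begin{equation}\label{incomp}
 \delta'^{\,1+\mu}\lesssim\theta_k ,
\end{equation}
which gives (a).

The routine reduces $\delta$ only if $\delta>M\chi$. Since $\max\{\delta,\chi\}>\eps$, this requires
$\delta>\min\{1,M\}\eps$, and (b) follows from $\Delta_k\ge\delta$. Part (c) follows from \eqref{taylor},
because the step lies in $\cL_k$.

For (d), a compatible normal step has norm at most $\Dmax$. Together with
Assumption~\ref{A3}, this gives $\norm{n_k}\lesssim\theta_k$ for all values of $\theta_k$. The model
gradients are bounded by $L+2L\Dmax$ on the trust region, so the normal step changes each
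$\hat f_\ell$ by $O(\theta_k)$. In view of \eqref{sd}, it remains to show that
\[
 \Delta_k\max\{\Delta_k,\eps\}\lesssim\chi_k\min\{\chi_k,\Delta_k\}+\theta_k .
\]
If $\Delta_k\le\eps$, then $\delta\le\eps$, hence $\chi_k>\eps$, and the claim holds. If $\Delta_k>\eps$, it suffices
to know that $\Delta_k\lesssim\chi_k$ or $\Delta_k^2\lesssim\theta_k$. This is clear if $\chi_k\ge\eps_\chi$ or
$\theta_k\ge\eps_\theta$. Otherwise the routine was run. It ended either with $\delta\le M\chi_k$ or, by
\eqref{incomp}, with $\delta^2\lesssim\delta^{1+\mu}\lesssim\theta_k$. Now use $\Delta_k\le\max\{\delta,B\chi_k\}$.
\end{proof}

For a small constant $\eta>0$, put
\[
 C_2=\max\Bigl\{\frac{9C_1}{(1-\gamma)\gamma_0^2},\ \frac{L}{\Dp_0^2},\ L^3\Bigr\},\qquad
 \Delta_*=\eta\eps,\qquad \theta_*=C_2\gamma_0^2\Delta_*^2 .
\]
We require $\eta\le\min\{1/C_1,1/L,\Dp_0\}$ and $C_2\eta^2\le1$, and also $C_2\eta^2\le\bar\theta$ if there
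is a cap. For $k<N(\eps)$ with $k\notin\cR$, Lemma~\ref{L1} then gives
\begin{equation}\label{small}
 \Delta_k\ge\min\{\Dp_k,\Delta_*\},\qquad\text{and}\qquad
 \theta(x_k^+)\le\tfrac19(1-\gamma)\theta_*\ \text{ if }\Delta_k\le\Delta_* .
\end{equation}
Call an index $k$ \emph{low} if $\theta_k<\theta_*$, and \emph{high} otherwise.

If there is a cap, the $i$-th entry $x_j$ satisfies
\begin{equation}\label{capentry}
 \theta_j\le\frac{\bar\theta}{\max\{1,i-1\}^2}\le\frac{9\bar\theta}{(i+1)^2}.
\end{equation}
Indeed, either $x_j$ is the starting point and $i=1$, or it was found acceptable at a time
when the filter had at least $i-2$ entries.

The next lemma shows that low iterates never enter the filter.

\begin{lemma}\label{L2}
The constant $\eta$ can be chosen independently of $\eps$ so that for $k<N(\eps)$:
\begin{enumerate}[label=(\alph*)]
\item If $k\notin\cR$ and $\Delta_k\le\Delta_*$, then $x_k^+$ is acceptable.
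\item If $k$ is low, then $k\notin\cZ$ and $\pred_k\ge\eps\Delta_k/(2C_1)$.
\item If $k$ is low and $\Delta_k\le\Delta_*$, then $k$ is an $f$-iteration with $\rho_k\ge\nu_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a)--(c) by induction, together with the invariant
\begin{equation}\label{inv}
 k\text{ is low}\quad\Longrightarrow\quad\theta_k\le C_2\Dp_k^2 .
\end{equation}
It holds for $k=0$ by the choice of $C_2$. Assume \eqref{inv} at $k$, and assume (b) for all
earlier indices. The finitely many smallness conditions on $\eta$ below involve neither $k$
nor $\eps$.

(a) All current entries have violation at least $\theta_*$. If there is a cap, its current value
is at least $\theta_*/9$, by \eqref{capentry} and $\theta_*\le\bar\theta$. Hence (a) follows from
\eqref{small}.

(b) Let $k$ be low. If $k\in\cR$, then Lemma~\ref{L1}(a) and \eqref{inv} give $\theta_k>0$ and
$\theta_k^{(1+\mu)/2}\le C_1C_2\theta_k$. Thus $\theta_k\ge(C_1C_2)^{-2/(1-\mu)}$, which contradicts
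$\theta_k<C_2\eta^2$ for small $\eta$. So $k\notin\cR$.

We have $\theta_k\le C_2\Delta_*^2$. By \eqref{inv} and \eqref{small}, also $\theta_k\le C_2\Delta_k^2$. Taking
the geometric mean yields
\begin{equation}\label{geo}
 \theta_k\le C_2\,\eta\,\eps\Delta_k .
\end{equation}
For small $\eta$, Lemma~\ref{L1}(d) and \eqref{geo} give
\[
 \pred_k\ge\eps\Delta_k/(2C_1)\ge\theta_k\ge\kappa\theta_k^\psi ,
\]
where the last step uses $\theta_k\le1$ and $\psi\ge1$. Hence $k\notin\cZ$.

(c) If also $\Delta_k\le\Delta_*$, then the three quantities in Lemma~\ref{L1}(c) are at most
$C_1\eta\eps\Delta_k$. For small $\eta$ we obtain $\rho_k\ge1-2C_1^2\eta\ge\nu_0$ and, with \eqref{geo},
\[
 \ared_k\ge\eps\Delta_k/(4C_1)\ge\max\{\theta_k,\theta(x_k^+)\}.
\]
For the max filter and the dominance filter, the gain is at least $\ared_k$, so $x_k^+$ passes
$x_k$. For the other filters, the same estimate holds for each $f_\ell(x_k)-f_\ell(x_k^+)$, with the
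same conclusion. Together with (a), this proves (c).

It remains to verify \eqref{inv} at $k+1$. After a restoration,
$\theta_{k+1}\le L\le L^3\Dp_{k+1}^2$. After an accepted step,
$\theta_{k+1}\le C_1\Delta_k^2\le C_1\gamma_0^{-2}\Dp_{k+1}^2$. If $k$ is a rejection and $k+1$ is low, then $k$
is low, and $\Delta_k>\Delta_*$ by (c). In that case $C_2\Dp_{k+1}^2\ge\theta_*>\theta_{k+1}$.
\end{proof}

We fix such an $\eta$. At high iterates the radius may drop below $\Delta_*$, but not too far.

\begin{lemma}\label{L3}
We have $\Dp_k\gtrsim\eps^\psi$ for $k\le N(\eps)$, and $\Delta_k\gtrsim\eps^\psi$ for $k<N(\eps)$, $k\notin\cR$.
\end{lemma}

\begin{proof}
Let $\Delta_\dagger=\min\{\Delta_*,((1-\nu_1)\kappa\theta_*^\psi/C_1)^{1/2}\}\gtrsim\eps^\psi$. We first show that, for
$k\notin\cR$ with $\Delta_k\le\Delta_\dagger$, the trial point is accepted. By \eqref{small}, $k+1$ is then low.
For low $k$, acceptance is Lemma~\ref{L2}(c). For high $k$, the trial point is acceptable by
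Lemma~\ref{L2}(a) and passes $x_k$ by \eqref{small}. If \eqref{switch} holds, then moreover
$|\rho_k-1|\le C_1\Delta_k^2/(\kappa\theta_*^\psi)\le1-\nu_1$.

We now show by induction that $\Dp_k\ge\gamma_0\Delta_\dagger$ for high $k$ and $\Dp_k\ge\gamma_0^2\Delta_\dagger$ for low $k$.
By \eqref{small}, these bounds carry over to $\Delta_k$. They hold for $k=0$, after a restoration,
and after an iteration with $\Delta_k>\Delta_\dagger$. If $\Delta_k\le\Delta_\dagger$, then $k+1$ is low. For high $k$ we get
$\Dp_{k+1}\ge\gamma_0\Delta_k\ge\gamma_0^2\Delta_\dagger$, and for low $k$ Lemma~\ref{L2}(c) gives
$\Dp_{k+1}\ge\Delta_k\ge\gamma_0^2\Delta_\dagger$.
\end{proof}

For a finite $T\le N(\eps)$, let
\[
 S_T=\sum_{k\in\cZ,\ k<T}\theta_k .
\]
This sum controls the iteration count for every filter.

\begin{lemma}\label{L4}
We have $T\lesssim\eps^{-2\psi}(1+S_T)$.
\end{lemma}

\begin{proof}
All counts and sums refer to $k<T$. In a $\theta$-iteration,
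$\pred_k<\kappa\theta_k^\psi\le L^{\psi-1}\theta_k$. Lemma~\ref{L1}(d) then gives $\Delta_k^2\lesssim\theta_k$, and therefore
\[
 \Phi(x_{k+1})-\Phi(x_k)\le-\pred_k+C_1\Delta_k^2\lesssim\theta_k .
\]
The same bound on the increase of $\Phi$ holds in a restoration, by Assumption~\ref{A5}. Since
$|\Phi(x_k)|\le L$ and all entries are high,
\begin{equation}\label{budget}
 \sum_{f\text{-iterations}}\ared_k\lesssim1+S_T,\qquad
 \#\{k\in\cZ:k<T\}\le S_T/\theta_*\lesssim\eps^{-2}S_T .
\end{equation}
In an $f$-iteration, $\ared_k\ge\nu_1\pred_k$. For high $k$ we have
$\pred_k\ge\kappa\theta_*^\psi\gtrsim\eps^{2\psi}$. For low $k$, Lemmata \ref{L2}(b) and \ref{L3} give
$\pred_k\gtrsim\eps^{1+\psi}\ge\eps^{2\psi}$. Thus the number of iterations other than rejections is
$\lesssim\eps^{-2\psi}(1+S_T)$.

To count rejections, we follow $\log\Dp_k$. A rejection lowers it by at least $\log(1/\gamma_1)$. An
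accepted step raises it by at most $\log\gamma_2$. A restoration raises it by at most
\[
 \log(\Dmax/\Dp_k)\lesssim\Dp_k^{\mu-1}\le C_1\theta_k/\Dp_k^2\lesssim\eps^{-2\psi}\theta_k ,
\]
by Lemmata \ref{L1}(a) and \ref{L3}. Finally, $\log(\Dp_0/\Dp_T)\lesssim\log(1/\eps)$ by Lemma~\ref{L3}. So
the number of rejections obeys the same bound.
\end{proof}

The differences between the filters appear in the size of $S_T$.

\begin{lemma}\label{L5}
For a cone filter of rank $r\ge2$, we have $S_T\lesssim\eps^{-2(r-1)}$. For rank one, for the max filter
and for the strict filter, $S_T\lesssim\log(1/\eps)$. With a cap, $S_T\le3\bar\theta$ for every filter.
\end{lemma}

\begin{proof}
The last claim follows from the first inequality in \eqref{capentry}.

For the others, let $t_i=L(1-\gamma)^i$, and let \emph{level} $i\ge1$ consist of the entries with
violation in $(t_i,t_{i-1}]$. By Lemma~\ref{L2}(b), only levels with $t_{i-1}\ge\theta_*$ are
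occupied. If $x_j$ and a later entry $x_k$ lie in level $i$, then $\theta_k>(1-\gamma)\theta_j$. Since
$x_k$ passes $x_j$, it follows that $\gain(f(x_j),f(x_k))\ge\gamma t_i$.

For a cone filter, $\max_{w\in\cW}|w^{\mathsf T}u|$ defines a norm on the $r$-dimensional quotient
$\R^K/\cW^\perp$. In this norm, the objective vectors of level $i$ are $\gamma t_i$-separated and lie in
the ball of radius $L$. Comparing volumes shows that there are at most
$(1+2L/(\gamma t_i))^r$ of them. For the max filter and the strict filter, the values of $\Phi$ are
$\gamma t_i$-separated, so the same count holds with $r=1$. Hence
\[
 S_T\lesssim\sum_{i:\ t_{i-1}\ge\theta_*}t_i^{\,1-r}.
\]
For $r\ge2$ this is a geometric sum of order $\theta_*^{1-r}$. For $r=1$ it has $O(\log(1/\eps))$ terms.
\end{proof}

\begin{theorem}[Upper bounds]\label{T1}
Suppose Assumptions \ref{A1}--\ref{A5} hold, and let $\psi\ge1$ and $\eps\in(0,1/2]$.
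\begin{enumerate}[label=(\alph*)]
\item For a cone filter of rank $r\ge2$, we have $N(\eps)\lesssim\eps^{-2(r+\psi-1)}$. This includes the
dominance filter, with $r=K\ge2$.
\item For rank one, the max filter and the strict filter, $N(\eps)\lesssim\eps^{-2\psi}\log(1/\eps)$.
\item For the max filter and the strict filter, $N(\eps)\lesssim\eps^{-2}\log^2(1/\eps)$ if the radius
follows \eqref{grow} with $\gamma_2>1$.
\item For any of these filters with a cap, $N(\eps)\lesssim\eps^{-2\psi}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a), (b) and (d) follow from Lemmata \ref{L4} and \ref{L5}, as $T\le N(\eps)$ is arbitrary.

For (c), consider again the iterations $k<T$. Call an $f$-iteration \emph{minor} if it is high
with $\theta_{k+1}\le(1-\gamma)\theta_k$, or low with $\Delta_k<\gamma_0\Delta_*$. Every other $f$-iteration has
$\ared_k\gtrsim\eps^2$. In the low case, this follows from Lemma~\ref{L2}(b). In the high case,
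$x_{k+1}$ passes $x_k$ through the gain, which for these two filters gives
$\ared_k\ge\gamma(1-\gamma)\theta_*$. By \eqref{budget} and Lemma~\ref{L5}, only $O(\eps^{-2}\log(1/\eps))$
iterations are neither minor nor rejections.

Now take a stretch of consecutive iterations that are all minor or rejections. By
\eqref{small}, it consists of a high part followed by a low part, either of which may be
empty. In the high part, each minor iteration contracts $\theta$ and rejections leave it
unchanged, so there are $O(\log(1/\eps))$ minor iterations. In the low part, an iteration with
$\Dp_k<\gamma_0\Delta_*$ has $\Delta_k=\Dp_k$. By Lemma~\ref{L2}(c), it is minor and enlarges the radius
according to \eqref{grow}. An iteration with $\Dp_k\ge\gamma_0\Delta_*$ is not minor, so it is a rejection.
Then $\Delta_k>\Delta_*$, and again $\Dp_{k+1}\ge\gamma_0\Delta_*$. By Lemma~\ref{L3}, the low part therefore
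also contains only $O(\log(1/\eps))$ minor iterations.

Altogether there are $O(\eps^{-2}\log^2(1/\eps))$ accepted steps. Rejections are counted as in
Lemma~\ref{L4}, using that each of the $O(\eps^{-2}\log(1/\eps))$ restorations raises $\log\Dp_k$ by
$O(\log(1/\eps))$.
\end{proof}

For $\psi=1$, part (d) gives order $\eps^{-2}$. No first-order method has a better dimension-free
bound, even for one objective and no constraints \cite{CDHS}.

\begin{remark}\label{R1}
If the bound on $\Phi$ is dropped from Assumption~\ref{A5}, each restoration adds at most $2L$ to
the bound on the sum in \eqref{budget}. The proof of Lemma~\ref{L5} shows that there are
$O(\eps^{-2r})$ entries, with $r=1$ for the max filter and the strict filter. So we still have
$N(\eps)\lesssim\eps^{-2(r+\psi)}$.
\end{remark}

\section{Complexity of Reaching KKT Points}\label{sec:kkt}

As in \cite{BP}, we use duality and a constraint qualification to pass from the models to the
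true functions. Here we need a uniform version.

\begin{assumption}\label{A6}
If $\theta_k\le1/L$, then for all $y$ and all $z\ge0$,
\[
 \norm y_1+\norm z_1\le L\Bigl(\norm{H(x_k)^{\mathsf T}y+G(x_k)^{\mathsf T}z}+\sum_iz_i|g_i(x_k)|\Bigr).
\]
\end{assumption}

For $C^1$ data, this holds with some $L$ if the iterates lie in a compact set whose feasible
points satisfy the Mangasarian--Fromovitz condition. Otherwise, a limit of normalized
multipliers would violate that condition.

\begin{theorem}\label{T2}
Suppose Assumptions \ref{A1}--\ref{A6} hold and $\eps\le1/(6L^2)$. Then $x_{N(\eps)}$ is a
$12L^3\eps$-KKT point. In particular, the bounds of Theorem~\ref{T1} also hold for the index of
the first $\eps$-KKT iterate.
\end{theorem}

\begin{proof}
Let $k=N(\eps)$, and take the models for which $\max\{\delta,\chi\}\le\eps$. Then $\norm{n_k}\le\eps$ and
$\hat\omega\le\eps$. The model gradients at $x_k$ have norm at most $2L$, so $n_k\in\cL_k$ gives
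$\theta_k\le2L\eps\le1/L$.

Put $\hat g=g(x_k)+\hat Gn_k\le0$. In epigraph form, problem \eqref{tang} has only affine
constraints apart from the unit ball, and $d=0$ is feasible and interior to that ball. So
Lagrange multipliers exist \cite[Theorem~28.2]{Roc}. That is, there are $w\in\Sigma$, $y$ and
$z\ge0$ with
\[
 \Bigl\|\sum_\ell w_\ell\nabla\hat f_\ell(x_k+n_k)+\hat H^{\mathsf T}y+\hat G^{\mathsf T}z\Bigr\|-z^{\mathsf T}\hat g=\hat\omega\le\eps .
\]
Let $Y=\norm y_1+\norm z_1$, and let $E$ be the expression in the definition of $\res(x_k)$,
evaluated at $(w,y,z)$. The objective gradients above differ from the true ones at $x_k$ by at
most $2L\eps$, and the constraint gradients by at most $L\eps$. Also
$|g_i(x_k)|\le-\hat g_i+2L\eps$. Hence $E\le3L\eps(1+Y)$. Assumption~\ref{A6} gives
$Y\le L(E+L)\le\frac12(1+Y)+L^2$. Thus $Y\le3L^2$ and $E\le12L^3\eps$.
\end{proof}

\section{Worst-Case Examples}\label{sec:lower}

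We now show that Theorem~\ref{T1}(a) is sharp. Fix a cone filter of rank $r\ge2$ and any
parameter values from Section~\ref{sec:alg}. By the \emph{Taylor implementation} we mean the
following choices:
\begin{itemize}
\item all models are first-order Taylor polynomials;
\item $\sigma_k$ is the largest number in $[0,1]$ for which $x_k^+$ lies in the trust region;
\item the radius follows \eqref{grow}.
\end{itemize}
For linear models, this $\sigma_k$ is what Armijo backtracking from the longest step returns.

In the manner of Cartis, Gould and Toint \cite{CGT}, we first prescribe values and gradients
along a run and interpolate them afterwards. The run is built so that its entries fill an
$r$-dimensional grid of mesh about $\eps^2$, with about $\eps^{-2(\psi-1)}$ iterations between two
consecutive entries.

Choose an integer $b\ge1/(1-\gamma)$ and put $m_i=m_0b^i$, where the integer $m_0$ will be large. In
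this section, hidden constants depend only on the parameters and on $\cW$. In particular, they
do not depend on $m_0$.

\subsection{A Long Sequence of Filter Entries}

\begin{lemma}\label{L6}
There are a constant $A\ge1$ and vectors $u_0,u_1,\ldots\in\R^K$ with $\norm{u_p}_\infty\le A$, divided
into consecutive stages $i=0,1,\dots$, with the following properties. Here $\tau_p=1/m_i$ for $p$
in stage $i$.
\begin{enumerate}[label=(\alph*)]
\item $\norm{u_{p+1}-u_p}_\infty\le A\tau_p$ for all $p$.
\item If $p'<p$ lie in the same stage, then $\gain(u_{p'},u_p)\ge\tau_p$.
\item Stage $i$ has $m_i^r$ members if $3$ divides $i$, and $m_i$ members otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $r$ linearly independent elements of $\cW$ as the rows of a matrix, and let $V$ be a right
inverse of it. We set $u_p=V\xi_p$ with $\xi_p\in\R^r$. For (b), it then suffices that some
coordinate of $\xi_{p'}-\xi_p$ is at least $\tau_p$. Write $m=m_i$.

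Let $i\equiv0\pmod3$. Enumerate the points $\zeta\in\{0,\dots,m-1\}^r$, starting at $0$, so that
consecutive points are lattice neighbors and $\zeta_1$ never decreases. Such an enumeration is
obtained by induction on $r$, traversing the successive layers alternately forwards and
backwards. The stage consists of the points
\[
 \xi=\tfrac1m\,(\zeta_2,\dots,\zeta_r,\,-\zeta_1-\dots-\zeta_r).
\]
The coordinates of $\xi$ sum to $-\zeta_1/m$. For $p'<p$, the vector $m(\xi_{p'}-\xi_p)$ is therefore a
nonzero integer vector with nonnegative coordinate sum. So one of its coordinates is at least
one. The last point $\xi^{\rm e}$ of the stage satisfies $\norm{\xi^{\rm e}}_\infty\le r$.

The next two stages lead back to $0$ via $\xi^*=(1,-r-1,0,\dots,0)$. For $i\equiv1\pmod 3$ we take
$\xi^{\rm e}+\frac jm(\xi^*-\xi^{\rm e})$, and for $i\equiv2\pmod 3$ we take $(1-\frac jm)\xi^*$, with
$j=1,\dots,m$ in both cases. In the former stage, the second coordinate falls by at least $1/m$
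per step. In the latter, the first coordinate does.

Throughout, $\norm{\xi_p}_\infty\le r+1$ and $\norm{\xi_{p+1}-\xi_p}_\infty\le(2r+1)\tau_p$.
\end{proof}

\subsection{The Prescribed Run}

We now define numbers $\theta_k,\chi_k,\Dp_k,\Delta_k,\sigma_k$ and objective vectors $v_k$. Lemma~\ref{L7} will
show that they are the ones produced by the algorithm.

\paragraph{Values.}
The indices $k$ are divided into consecutive blocks $p=0,1,\dots$. For block $p$, let $\tau=\tau_p$,
and let $J$ be the largest odd integer with $J\le\tau^{1-\psi}$. The block has $J+1$ indices, and for
all of them $\chi_k>0$ is defined by $M\chi_k^2=\tau/b^2$. Since $r\ge2$, there is $\bar w\in\cW$ with
$\bar w_1<1$. Put $D=1/(1-\bar w_1)$.

The first index of the block is called a \emph{node} and carries $\theta_k=\tau$ and $v_k=u_p$. The
others are numbered $j=0,\dots,J-1$ and carry
\[
\begin{array}{lll}
 \theta_k=\tau/b^2,\quad&v_k=u_{p+1}+\tau\bigl((A+1)(1-j/J),\,D,\dots,D\bigr)\quad&\text{for even }j,\\[3pt]
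 \theta_k=\tau/b,&v_k=u_{p+1}+\tau\bigl((A+1)(1-j/J),\,0,\dots,0\bigr)&\text{for odd }j.
\end{array}
\]
Finally, we add one and the same constant to the first coordinate of every $v_k$, so that it
exceeds the other coordinates by at least one. This changes no gain.

The sequence $v_k$ is bounded, and $\chi_k$ is nonincreasing. Moreover, $\theta_k\lesssim\chi_k^2$ and
$\norm{v_{k+1}-v_k}_\infty\lesssim\chi_k^2$. The decrease $\pi_k=v_{k,1}-v_{k+1,1}$ of the first objective
satisfies
\begin{equation}\label{pi}
 -(2A+1)\tau\le\pi_k\le-\tau\ \text{ at nodes},\qquad
 \pi_k=\frac{(A+1)\tau}{J}\ge\tau^\psi\ge\kappa\theta_k^\psi\ \text{ elsewhere}.
\end{equation}
With $\lambda=2A+2$, it follows that $M\chi_k^2\le\lambda\theta_k+\pi_k\lesssim\chi_k^2$ for all $k$.

\paragraph{Radii and slopes.}
Given $\Dp_k$, let $\delta_k$ be the first of $\Dp_k,\alpha\Dp_k,\alpha^2\Dp_k,\dots$ that is at most $M\chi_k$. Put
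\[
 \Delta_k=\min\{\max\{\delta_k,B\chi_k\},\Dp_k\},\qquad \Dp_{k+1}=\min\{\gamma_2\Delta_k,\Dmax\}.
\]
For large $m_0$ we have $M\chi_0\le\min\{1,\Dp_0\}$. Since $\Dp_{k+1}\ge\Delta_k$ and $\chi_{k+1}\le\chi_k$, induction
gives
\begin{equation}\label{pin}
 \alpha M\chi_k<\delta_k\le\Delta_k\le M\chi_k .
\end{equation}
For large $m_0$, the number $\sigma_k=(\Delta_k^2-\theta_k^2)^{1/2}$ lies in $[\Delta_k/2,\Delta_k]$. Hence
\[
 a_k=(\lambda\theta_k+\pi_k)/\sigma_k\qquad\text{satisfies}\qquad\chi_k\le a_k\lesssim\chi_k .
\]

\paragraph{Points and gradients.}
Let $e\in\R^n$ be a unit vector, and let $x_0,x_1,\ldots\in e^\perp$ be points with
$\norm{x_{k+1}-x_k}=\Delta_k$. With $s_k=(x_{k+1}-x_k)/\Delta_k$, define
\[
 d_k=(\sigma_ks_k+\theta_ke)/\Delta_k,\qquad q_k=(\sigma_ke-\theta_ks_k)/\Delta_k .
\]
These two vectors are orthonormal, and $\sigma_kd_k-\theta_kq_k=x_{k+1}-x_k$. We consider problems with
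one equality constraint and no inequalities, such that
\begin{equation}\label{jets}
\begin{gathered}
 h(x_k)=\theta_k,\qquad\nabla h(x_k)=q_k,\qquad f(x_k)=v_k,\\
 \nabla f_1(x_k)=-a_kd_k-\lambda q_k,\qquad\nabla f_\ell(x_k)=-\chi_kd_k-\lambda q_k\quad(\ell\ge2).
\end{gathered}
\end{equation}

\begin{lemma}\label{L7}
Let $m_0$ be large enough, and suppose that \eqref{jets} holds. Then the Taylor implementation,
started at $x_0$, produces the iterates $x_k$ with criticality values $\chi_k$. It makes no
rejection and no restoration, $\rho_k=1$ in every iteration, and $\res(x_k)\ge\chi_k$.
\end{lemma}

\begin{proof}
Suppose that the algorithm has reached $x_k$ with radius $\Dp_k$, and that the entries are
exactly the earlier nodes.

The normal step is $-\theta_kq_k$. Since $\theta_k\lesssim\chi_k^2$ and $\mu<1$, it is compatible with every radius
above $\alpha M\chi_k$ if $m_0$ is large. In \eqref{tang}, the admissible directions are orthogonal to
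$q_k$. As $a_k\ge\chi_k$ and $K\ge2$, the unique minimizer is $d_k$, and $\hat\omega=\chi_k$. For large $m_0$ we
have $\chi_k<\eps_\chi$ and $\theta_k<\eps_\theta$. By \eqref{pin}, Step~2 then returns the radius $\Delta_k$. The step
size is $\sigma_k$, and the trial point is $x_{k+1}$.

Each objective model changes by $O(\chi_k^2)$ along the step. For large $m_0$, the first model is
thus the largest one at both ends, and
\[
 \pred_k=a_k\sigma_k-\lambda\theta_k=\pi_k=\ared_k\ne0 .
\]
Hence $\rho_k=1$. By \eqref{pi}, the switching condition fails exactly at the nodes.

Next we check that $x_{k+1}$ passes $x_k$. Let $k$ lie in block $p$, and put $\tau=\tau_p$. If $k$ is a
node or has an odd number $j$, then $\theta_{k+1}\le\theta_k/b\le(1-\gamma)\theta_k$. If $j$ is even, then the first
objective falls and all others fall by $D\tau$. This includes $j=J-1$, where $k+1$ is the next
node. In this case
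\[
 \bar w^{\mathsf T}(v_k-v_{k+1})\ge(1-\bar w_1)D\tau=\tau\ge\max\{\theta_k,\theta_{k+1}\}.
\]

Finally, $x_{k+1}$ passes every entry. All entries have violation at least $\tau$, which settles the
case where $k+1$ is not a node, because then $\theta_{k+1}\le\tau/b$. A node passes the nodes of earlier
stages since its violation is smaller by a factor of at least $b$. It passes the earlier nodes
of its own stage by Lemma~\ref{L6}(b).

So the step is accepted, which completes the induction. For $w\in\Sigma$ and $y\in\R$, the vector
$F(x_k)^{\mathsf T}w+y\nabla h(x_k)$ has inner product at most $-\chi_k$ with $d_k$. This gives
$\res(x_k)\ge\chi_k$.
\end{proof}

\subsection{Interpolation and Lower Bounds}

For the example in the unit ball we use the dimension-free form of Whitney's extension
theorem, due to Wells \cite{Wel} and Le Gruyer \cite{LeG}. Suppose that points $x_k\in\R^n$,
numbers $\varphi_k$ and vectors $\Gamma_k$ satisfy, for all $j$ and $k$,
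\begin{equation}\label{whitney}
 |\varphi_j-\varphi_k-\Gamma_k^{\mathsf T}(x_j-x_k)|\le C\norm{x_j-x_k}^2,\qquad
 \norm{\Gamma_j-\Gamma_k}\le C\norm{x_j-x_k}.
\end{equation}
Then there is $\varphi\in C^1(\R^n)$ with $\varphi(x_k)=\varphi_k$ and $\nabla\varphi(x_k)=\Gamma_k$, whose gradient has
Lipschitz constant at most an absolute multiple of $C$.

\begin{theorem}[Lower bounds]\label{T3}
Fix a cone filter of rank $r\ge2$ without a cap, and any parameters as in
Section~\ref{sec:alg}. There are constants $L,c,\eps_0>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item There are a $C^\infty$ problem on $\R^2$ with one equality constraint and a starting point
for which the Taylor implementation satisfies Assumptions \ref{A1}--\ref{A6} and, for every
$\eps\le\eps_0$,
\begin{equation}\label{lower}
 \res(x_k)\ge\chi_k>\eps\qquad\text{for all }k<c\,\eps^{-2(r+\psi-1)} .
\end{equation}
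\item For each $\eps\le\eps_0$ there are a problem with one equality constraint, in a dimension
depending on $\eps$, and a starting point for which the Taylor implementation satisfies
Assumptions \ref{A1}--\ref{A6} and \eqref{lower}, and all iterates lie in the unit ball.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the count. Let $\eps<\chi_0$, and let $i$ be the largest multiple of $3$ for which the
value of $\chi_k$ in stage $i$ exceeds $\eps$. That value is $(b^2Mm_i)^{-1/2}$ and is at most
$b^{3/2}\eps$, so $m_i\ge(b^5M\eps^2)^{-1}$. Stage $i$ has $m_i^r$ blocks, each with
$J+1\ge m_i^{\psi-1}/2$ indices. If $T$ is the first index after this stage, then
$T\gtrsim\eps^{-2(r+\psi-1)}$, and $\chi_k>\eps$ for all $k<T$. By Lemma~\ref{L7}, this gives \eqref{lower}.

Along the run, Assumption~\ref{A2} holds for Taylor models. Assumptions \ref{A3} and \ref{A6}
hold because $\norm{\nabla h(x_k)}=1$. Assumption~\ref{A4} holds componentwise with
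$c_{\rm sd}=1/2$, and Assumption~\ref{A5} is void. It remains to realize \eqref{jets} by functions
that satisfy Assumption~\ref{A1}.

It is enough to construct each of the functions $h-e^{\mathsf T}x$ and $f_\ell+\lambda e^{\mathsf T}x$. Let
$\varphi_k$ and $\Gamma_k$ be the values and gradients that \eqref{jets} prescribes for one of them. By
\eqref{pin} we have $\theta_k/\Delta_k\lesssim\Delta_k$ and $1-\sigma_k/\Delta_k\lesssim\Delta_k^2$. Therefore
\begin{equation}\label{data}
 |\varphi_k|\lesssim1,\qquad|\varphi_{k+1}-\varphi_k|\lesssim\Delta_k^2,\qquad
 \norm{\Gamma_k}\lesssim\Delta_k,\qquad|e^{\mathsf T}\Gamma_k|\lesssim\Delta_k^2 .
\end{equation}
Also $\Delta_j\lesssim\Delta_k$ for $j\ge k$. Put $t_k=\Delta_0+\dots+\Delta_{k-1}$. Stage $i$ contributes at least a
multiple of $m_i^{1/2}$ to this sum, so $t_k\to\infty$.

(a) Use coordinates $x=(t,y)$, and take $e=(0,1)$ and $x_k=(t_k,0)$. Let
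$P_k(x)=\varphi_k+\Gamma_k^{\mathsf T}(x-x_k)$. Fix a smooth function $\beta\colon\R\to[0,1]$ that vanishes on
$(-\infty,1/3]$ and equals one on $[2/3,\infty)$. Define $\varphi=P_0$ for $t\le0$ and
\[
 \varphi=P_k+\beta\Bigl(\frac{t-t_k}{\Delta_k}\Bigr)(P_{k+1}-P_k)\qquad\text{for }t_k\le t\le t_{k+1}.
\]
This function is smooth and equals $P_k$ near $x_k$. For $t_k\le t\le t_{k+1}$ and $|y|\le\Dmax$,
\eqref{data} gives $|P_{k+1}-P_k|\lesssim\Delta_k^2$ and $\norm{\nabla(P_{k+1}-P_k)}\lesssim\Delta_k$. So $\varphi$ and its
first and second derivatives are bounded on the convex set $\{t\ge-\Dmax,\ |y|\le\Dmax\}$, which
contains all trust regions.

(b) We fold the $t$-axis into a ball. Group the steps into consecutive batches whose total
lengths lie in $[\sqrt2,\sqrt2+M\chi_0]$, using as many batches as are needed to cover the first $T$
steps. Let $e,e_0,e_1,\dots$ be orthonormal. Define unit vectors by $c_0=e_0$ and
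$c_{l+1}=(\cos\phi_l)\,c_l+(\sin\phi_l)\,e_{l+1}$, where $\phi_l\in(0,\pi)$ is chosen so that
$\norm{c_{l+1}-c_l}$ is the length of batch $l$. Then $|\cos\phi_l|\lesssim\chi_0$, so
$\norm{c_l-e_l}\lesssim\chi_0$ for all $l$.

Let $x_k$ be the point at arc length $t_k$ on the polygon $c_0c_1c_2\dots$, which lies in the unit
ball. Each step lies on a single edge, so $\norm{x_{k+1}-x_k}=\Delta_k$. For large $m_0$, adjacent
edges meet at an angle close to $\pi/3$, and other pairs of edges have distance close to one.
Hence
\[
 \norm{x_j-x_k}\ge\tfrac13\min\{|t_j-t_k|,1\}.
\]
At the index $T$ we replace $\theta_T$ and all gradients $\Gamma_T$ by zero, which preserves
\eqref{data}. For $k<j\le T$, we then have $\norm{\Gamma_j}+\norm{\Gamma_k}\lesssim\Delta_k\lesssim\norm{x_j-x_k}$ and
\[
 |\varphi_j-\varphi_k|\lesssim\min\Bigl\{\sum_{k\le l<j}\Delta_l^2,\ 1\Bigr\}
 \le\min\{(t_j-t_k)^2,1\}\lesssim\norm{x_j-x_k}^2 .
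\]
Thus \eqref{whitney} holds with a constant independent of $\eps$. The extensions have uniformly
Lipschitz gradients, and their values and gradients at $x_0$ are uniformly bounded. So they
satisfy Assumption~\ref{A1} on the ball of radius $1+\Dmax$.

The proof of Lemma~\ref{L7} applies to the iterations $k<T$. The last trial point $x_T$ is
feasible, so it passes all tests \eqref{pass}. At $x_T$ we have $\theta=\chi=0$ and $\nabla h=e$. The
Criticality Routine does not terminate there, and no further iterates are produced.
\end{proof}

\begin{remark}
The functions in part (a) are affine near every iterate. Taylor models of any higher degree
therefore produce the same run.
\end{remark}

\section{Conclusion and Outlook}\label{sec:end}

By Theorems \ref{T1}--\ref{T3}, and under their assumptions, the method of \cite{BP} with a
dominance filter has worst-case complexity of exact order $\eps^{-2(K+\psi-1)}$ for $K\ge2$.
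Slanting does not reduce this order, and neither does widening the ordering cone while it
stays pointed. The max filter and the strict filter avoid the dependence on $K$. The dominance
test can be kept at the optimal order $\eps^{-2}$ by choosing $\psi=1$ and adding a cap.

Several questions remain open.
\begin{itemize}
\item We count iterations. Up to iteration $N(\eps)$, each call of the Criticality Routine builds
$O(\log(1/\eps))$ sets of models, but the work inside restoration is not included.
\item We have not shown that the logarithms in Theorem~\ref{T1}(b) and (c) are necessary, and we
have not treated $\psi<1$.
\item In Theorem~\ref{T3}, either the iterates are unbounded or the dimension grows. On a fixed
compact set in low dimension the exponent may be smaller.
\item One could require improvement in a prescribed number of objectives, for example in a
majority. The proofs of Lemmata \ref{L1}--\ref{L4} apply to such a rule under componentwise
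decrease. Counting the entries of one level then leads to the extremal problem for sequences
of tuples studied by Gowers and Long \cite{GL}.
\end{itemize}

\end{document}
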